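# The search effort per action in unknown grids: a tight bound for D* Lite and a faster method

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that crosses unknown terrain under the freespace assumption must repair its path whenever it finds the path blocked, and a single repair can involve the whole map. Koenig and Sun compared LSS-LRTA* and D* Lite experimentally by amortizing their search time over the action executions. In this article, we ask how large this amortized effort can become. We consider square four-neighbor grids with $n$ cells, unit action costs, impassable obstacles and a reachable goal, and an agent that observes its neighboring cells. We prove that D* Lite expands at most $46\sqrt n$ states per action, averaged over its trajectory, for all consistent h-values and all ways of breaking ties. This bound is tight up to a constant factor. In contrast, repeated A* and LSS-LRTA* with infinite lookahead need $\Theta(n)$ expansions per action in the worst case. We then nest local search spaces of geometrically growing sizes. The resulting method always moves along a shortest presumed unblocked path, as D* Lite does, but needs only $O(n^{1/4}\log^2 n)$ amortized time per action after $O(n\log n)$ setup time.

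**Keywords** Amortized analysis · Freespace assumption · Incremental search · Real-time search

## 1 Introduction

Picture a game character that has been sent across a map that it has never seen. It assumes that unexplored cells are open, heads for the goal on a shortest path, and searches again when a wall gets in its way. Most walls cause only a small detour. Occasionally, however, the character reaches the end of a long dead end and has to reconsider much of the map.

Koenig and Sun [13] compare two ways of making these searches fast. Their real-time heuristic search method LSS-LRTA* limits the number of states that a search expands, which can lengthen the trajectory. The incremental heuristic search method D* Lite [11] finds complete shortest paths and repairs its previous search. One of their criteria is the search time per action execution, which is the relevant quantity if an expensive search can be amortized over the movements of the agent. They measure it on grids of one size.

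We ask how this quantity grows with the size of the terrain in the worst case. A single search of D* Lite can expand a constant fraction of all $n$ cells, and the agent can discover an obstacle after almost every action. One might therefore expect the answer to be $\Theta(n)$, as it is for searching from scratch.

We show that the answer is $\Theta(\sqrt n)$ expansions on square grids. The reason is that the agent has to walk to the obstacles that it discovers. D* Lite calculates the goal distance of a cell only if the cell is at least as close to the goal as the agent. The agent cannot invalidate this value before it has executed roughly as many actions as it is away from the cell. Distant cells are therefore expanded rarely.

We first turn this observation into a bound that holds on all undirected graphs with unit costs (Section 3). We then use it to design a method with $O(n^{1/4}\log^2 n)$ amortized time per action on grids, apart from its setup time (Section 4). The best previous bound that we know for selecting these actions is $\tilde O(n^{2/3})$. Finally, we construct grids on which D* Lite needs $\Omega(\sqrt n)$ expansions per action and grids on which LSS-LRTA* with infinite lookahead needs $\Omega(n)$ (Section 5).

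## 2 The navigation tasks

We use the navigation tasks of [13]. The state space is an undirected graph with a set $S$ of $n$ states and unit action costs. Usually it is an $N\times N$ four-neighbor grid, so that $n=N^2$. We write $d(s,s')$ for the distance in this graph when blockages are ignored, which is the Manhattan distance on grids.

Some states are blocked, and the agent does not know which ones. It observes the blockage status of the neighbors of its current state and remembers it. We assume throughout that the goal differs from the start and can be reached from it.

### 2.1 General approach: freespace assumption

Time $t$ is the moment after $t$ actions and the subsequent observation. We use the following notation:

- $a_t$ is the state of the agent.
- $\Gamma_t$ is the graph without the states known to be blocked. Its paths are called *presumed unblocked*.
- $gd_t(s)$ is the distance from $s$ to the goal in $\Gamma_t$. It is infinite if $s$ has been removed or cut off.
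- $G_t=gd_t(a_t)$.

A *freespace agent* always moves to a neighbor $a_{t+1}$ with $gd_t(a_{t+1})=G_t-1$, breaking ties in any way. Let $T$ be the time at which it reaches the goal. Goal distances never decrease, and

$$G_{t+1}\ge G_t-1,\qquad G_t\le T-t. \tag{1}$$

The *effort per action* is the total search effort divided by $T$. The trajectory length has been studied before [14,16], and $T=O(n\log n)$ on grids [16]. We use this result only to convert bounds per action into bounds on the total effort.

### 2.2 Finding complete paths with heuristic search

Repeated A* searches from scratch whenever the current path is blocked. LSS-LRTA* [13], a version of LRTA* [15], stops A* after a given number of expansions, called the lookahead. It then uses Dijkstra's algorithm to propagate h-values from the border of the local search space into its interior. With infinite lookahead, it is a freespace agent.

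D* [18] and D* Lite [11] instead repair goal distances from earlier searches. The analyses of D* Lite and its predecessors [12,17] bound the effort of one search in terms of the states whose values change, which can be almost all of them. The decremental breadth-first search of Even and Shiloach [5] has an amortized guarantee, but it is quadratic in $n$ here because goal distances can be of order $n$. Hernández et al. [8] point out that it is poorly understood when D* Lite is faster than repeated A*. We know of no earlier worst-case bound that separates the two methods over entire trajectories on these tasks.

### 2.3 Finding actions with distance oracles

A freespace agent can also select its actions with a dynamic distance oracle for planar graphs, using a constant number of updates and queries per action. The best published bound that we know is $\tilde O(n^{2/3})$ time per operation [3,6,7,10]. A bound of $\tilde O(\sqrt n)$ is known if the updates are given in advance or only shorten distances [4], but neither is the case for our tasks. These oracles solve a more general problem, since their updates and queries can be located anywhere.

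## 3 D* Lite

### 3.1 Formalization of D* Lite

D* Lite maintains a value $g(s)$ for every state, initially $\infty$. The value $rhs(s)$ is $0$ for the goal and $\infty$ for states known to be blocked. For all other states, it is the minimum of $1+g(s')$ over the neighbors $s'$ of $s$ in $\Gamma_t$. A state is *inconsistent* if $g(s)\ne rhs(s)$.

The h-values estimate distances from the agent. They are nonnegative and satisfy $h(a,a)=0$ and $h(a,s)\le h(a,s')+1$ for neighbors $s,s'$. Hence $h(a,s)\le d(a,s)$. Define

$$\kappa(s,x)=\big(x+h(a_t,s),\,x\big),\qquad key(s)=\kappa\big(s,\min(g(s),rhs(s))\big).$$

Keys are compared lexicographically. Let $K$ be the smallest key of any inconsistent state, or $(\infty,\infty)$ if there is none.

D* Lite searches at time $0$ and whenever it observes new blocked states. A search repeatedly expands an inconsistent state $s$ with key $K$. If $g(s)>rhs(s)$, it *lowers* $s$ by setting $g(s):=rhs(s)$. Otherwise, it *raises* $s$ by setting $g(s):=\infty$. The search stops once $key(a_t)\le K$ and $rhs(a_t)\le g(a_t)$.

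This is the optimized version from [11]. The unoptimized version requires $rhs(a_t)=g(a_t)$ instead, and our proofs apply to both.

### 3.2 Analysis of D* Lite

Our first lemma concerns the movement of the agent and does not depend on the search method.

**Lemma 1** *Let $t<t'$ and $gd_t(s)\neq gd_{t'}(s)$. Then there is a time $u$ with $t<u\le t'$ such that*

$$gd_t(s)\ \ge\ G_t+d(s,a_u)-(u-t)-2.$$

*Proof* The value $gd_t(s)$ is finite, because goal distances never decrease. A shortest path from $s$ to the goal in $\Gamma_t$ must contain a state $x$ that is first observed to be blocked at some time $u$ with $t<u\le t'$. State $x$ is a neighbor of $a_u$. Thus $a_t,\dots,a_u,x$ is a walk in $\Gamma_t$, and $gd_t(x)\ge G_t-(u-t)-1$. Finally,

$$gd_t(s)\ge d(s,x)+gd_t(x)\ge d(s,a_u)-1+gd_t(x).\qquad\square$$

The next lemma collects properties that are known in substance from [11,12]. We prove them in the form that we need.

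**Lemma 2** *The following statements hold for a search at time $t$.*

1. *Lowering $s$ sets $g(s)$ to $gd_t(s)$, and occurs only if $gd_t(s)\le G_t$.*
2. *No state with $g(s)=gd_t(s)$ is expanded.*
3. *After the search, $g(s)=gd_t(s)$ for all $s$ with $gd_t(s)+h(a_t,s)<G_t$.*

*Proof* We drop the index $t$. States with keys below $K$ are consistent. Also, $\kappa(s',x-1)<\kappa(s,x)$ for neighbors $s,s'$ and finite $x$. Two claims hold at any point between expansions.

(a) *If $gd(s)$ is finite and $\kappa(s,gd(s))\le K$, then $rhs(s)\le gd(s)$. If $\kappa(s,gd(s))<K$, then also $g(s)=rhs(s)$.*

We use induction on $gd(s)$. The first statement is trivial for the goal. Otherwise, the next state $s'$ on a shortest path satisfies $\kappa(s',gd(s'))<K$. Hence $g(s')\le gd(s')$, and so $rhs(s)\le gd(s)$. If $\kappa(s,gd(s))<K$, it follows that $key(s)<K$, so $s$ is consistent.

(b) *If $rhs(s)$ is finite and $\kappa(s,rhs(s))\le K$, then $rhs(s)\ge gd(s)$.*

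We use induction on $rhs(s)$. The statement is trivial for the goal. Otherwise, some neighbor $s'$ in $\Gamma$ has $g(s')=rhs(s)-1$. Its key is below $K$, so $rhs(s')=g(s')$. By induction, $gd(s')\le rhs(s)-1$, which proves the claim.

Every expansion occurs with $K\le(G,G)=\kappa(a,G)$. Otherwise, (a) shows that $a$ is consistent with $key(a)<K$, and the search has stopped.

If $s$ is lowered, then $K=\kappa(s,rhs(s))$. Claims (b) and (a) give $rhs(s)=gd(s)$, and $K\le (G,G)$ gives $gd(s)\le G$. This proves Statement 1, and it shows that $g(s)>gd(s)$ beforehand.

If $s$ is raised, then $K=\kappa(s,g(s))$ and $g(s)<rhs(s)$. If $g(s)\ge gd(s)$, then (a) would give $rhs(s)\le gd(s)\le g(s)$, a contradiction. Thus $g(s)<gd(s)$, which completes the proof of Statement 2.

When the search stops, $\kappa(a,rhs(a))\le K$. If $K$ is finite, then (b) gives $rhs(a)\ge G$. In either case, $K\ge(G,G)$. A state as in Statement 3 therefore has $\kappa(s,gd(s))<K$, and (a) and (b) give $g(s)=rhs(s)=gd(s)$. □

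We measure how much of the state space is close to a state $a$ by

$$\Phi(a)=\sum_{s\in S}\frac1{1+d(s,a)}.$$

**Theorem 1** *Consider any undirected graph with unit action costs, and let $n_T$ be the number of states within distance $T$ of the goal. For all consistent h-values and all ways of breaking ties, the total number of expansions of D\* Lite is at most*

$$2n_T+8\sum_{t=1}^{T}\Phi(a_t).$$

Theorem 1 says that, apart from the first two expansions of each state, an action pays for only $8/(1+i)$ expansions of a state at distance $i$ from the agent.

*Proof* Only states with finite g-values are raised, so each state is raised at most as often as it is lowered. A lowered state satisfies $d(s,\text{goal})\le gd_t(s)\le G_t\le T$. Thus at most $n_T$ states are ever lowered.

Consider two consecutive lowerings of a state $s$, at times $t\le t'$. After the first one, $g(s)=gd_t(s)\le G_t$. By Lemma 2, $s$ is not expanded again until its goal distance changes. Hence $t<t'$ and $gd_t(s)\ne gd_{t'}(s)$.

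Lemma 1 yields a time $u=t+\lambda\le t'$ with $\lambda\ge1$ and $d(s,a_u)\le\lambda+2$. Consequently, $d(s,a_v)\le 2\lambda+1$ for all $v$ with $t<v\le u$, and

$$\sum_{v=t+1}^{u}\frac1{1+d(s,a_v)}\ \ge\ \frac{\lambda}{2\lambda+2}\ \ge\ \frac14 .$$

The intervals $(t,u]$ that belong to different pairs of consecutive lowerings of $s$ are disjoint. State $s$ is therefore lowered at most $1+4\sum_{v=1}^T 1/(1+d(s,a_v))$ times. Summing over the lowered states and doubling proves the theorem. □

**Corollary 1** *On an $N\times N$ grid, D\* Lite expands at most $46\sqrt n$ states per action and $O(n^{3/2}\log n)$ states in total. On a cubic grid of fixed dimension $p\ge2$, it expands $O(n^{1-1/p})$ states per action.*

*Proof* In two dimensions, at most $4i$ cells are at distance $i\ge1$ from a given cell. The cells at distance less than $N$ contribute at most $4N$ to $\Phi$, and the remaining cells contribute at most $N$. Moreover, $n_T\le\min(N^2,5T^2)\le 3NT$. Theorem 1 thus gives at most $6NT+40NT$ expansions. The total follows from $T=O(n\log n)$.

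In dimension $p$, there are $O(i^{p-1})$ cells at distance $i$. Hence $\Phi=O(N^{p-1})$, and $n_T\le\min(N,3T)^p\le 3TN^{p-1}$. □

Corollary 1 counts expansions. The published implementation also corrects outdated keys in its heap, and we do not bound the number of these corrections. They can be avoided, however. With zero h-values, keys do not depend on the position of the agent, so an expansion takes $O(\log n)$ time. With Manhattan distances, the first key component of a cell $(x,y)$ is $\min(g,rhs)\pm x\pm y$ plus a constant within each quadrant around the agent. Four two-dimensional range-minimum trees, initialized in $O(n)$ time, then support an expansion in $O(\log^2 n)$ time.

## 4 Nested local search spaces

Lemma 1 says that goal distances far from the agent remain correct for a long time, unless they are much larger than the goal distance of the agent. We use it to combine real-time and incremental search on grids. Our method, Nested Local Search Spaces (= NLSS), keeps square local search spaces of many sizes around the agent. It updates each one with the learning step of LSS-LRTA*, taking the h-values on its border from the next larger one. Large squares are updated rarely.

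Several ingredients come from earlier work. Nested windows around a robot [1] and precomputed distances between the border cells of blocks [2] have been used for approximate path planning. Our exact searches over blocks use the dense distance graphs of Fakcharoenphol and Rao [6]. What is new is the schedule of updates and the proof that it always yields exact actions.

### 4.1 Formalization of NLSS

We place the goal at the origin and treat all cells outside the terrain as known to be blocked. The *levels* are $j=0,\dots,L$, where $\rho_j=8\cdot4^j$ and $L$ is the first level with $\rho_L\ge N$. A *$j$-square* is the set of cells in a closed square of side $\rho_j$ whose corner coordinates are multiples of $\rho_j$.

Let $r$ be the smallest $\rho_j$ with $\rho_j\ge\sqrt N$, so that $r=\Theta(n^{1/4})$. The $j$-squares of side $r$ are *blocks*, and their border cells are *portals*. The goal is a portal.

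Each level $j$ stores the time $t_j$ of its last refresh, a window $W_j$, and values $h_j(s)$ for the cells in a set $D_j\subseteq W_j$. *Refreshing* level $j$ at time $t$ consists of the following operations:

- Set $t_j:=t$. Let $W_j$ be the union of a $j$-square that contains $a_t$ and the eight $j$-squares around it.
- Let $D_j$ be $W_j$ if $\rho_j\le r$, and the set of portals in $W_j$ otherwise.
- Call a cell of $W_j$ an *exit* if it lies on the border of $W_j$ or is the goal. For all $s\in D_j$, set

$$h_j(s):=\min_{\text{exits } b}\big(\mathrm{dist}(s,b)+h_{j+1}(b)\big). \tag{2}$$

Here, dist is the distance in the part of $\Gamma_t$ that lies in $W_j$, and it is infinite for cells known to be blocked. The value $h_{L+1}$ is $0$ at the goal and $\infty$ elsewhere.

Every level $i\ge1$ also has a *bound* $B_i=G_{t_i}+\rho_{i-1}/2$. Figure 1 shows the steps of NLSS.

> 1. If $t=0$, set $k:=L$. Otherwise, let $k$ be the largest level $i\ge1$ with $t-t_i>\rho_{i-1}/4$, or $0$ if there is none.
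> 2. Refresh levels $k,k-1,\dots,0$ in this order. We call this a *pass with top $k$*.
> 3. If $h_0(a_t)\ge B_i$ for some $i>k$, set $k$ to the largest such $i$ and go to Step 2.
> 4. Record $h_0(a_t)$ as $G_t$. Move to a neighbor $v$ with $h_0(v)=h_0(a_t)-1$.

**Fig. 1** The steps of NLSS at time $t<T$

Step 1 ensures that, whenever a level $j<L$ is refreshed,

$$t-t_{j+1}\le\rho_j/4. \tag{3}$$

The cells of $W_j$ differ from $a_t$ by at most $2\rho_j$ in each coordinate. Window $W_{j+1}$ contains all cells that differ from $a_{t_{j+1}}$ by at most $4\rho_j$ in each coordinate. Thus $W_j\subseteq W_{j+1}$. If $\rho_{j+1}>r$, then $\rho_j\ge r$, so all exits of $W_j$ are portals. Hence the exits of $W_j$ always belong to $D_{j+1}$, and (2) is well defined.

### 4.2 Illustration of NLSS

While the agent makes steady progress, Step 1 refreshes level $j$ about once per $\rho_j$ actions, up to a constant factor. Now suppose that the agent reaches the end of a deep dead end. The values on the borders of the small windows may be too optimistic, because they can rely on paths through the dead end.

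Lemma 1 shows that all outdated values are large. If they could affect the choice of action, then Step 3 detects a large value at the agent and turns to a larger window. This happens only when the goal distance of the agent has grown in proportion to the side of that window. The agent must later execute enough actions to undo the growth, and these actions pay for the refresh.

### 4.3 Analysis of NLSS

Define $\theta_j=\min\{B_i : i>j,\ t_i<t_j\}$, where the minimum of the empty set is $\infty$. A level is refreshed only in passes that also refresh all lower levels, so $\theta_j$ does not change between passes that refresh level $j$.

**Lemma 3** *After level $j$ is refreshed at time $t$, all $s\in D_j$ satisfy*

$$\min(gd_t(s),\theta_j)\ \le\ h_j(s)\ \le\ gd_t(s).$$

*Proof* We use induction on the number of refreshes. We first show that every exit $b$ of $W_j$ satisfies

$$\min(gd_t(b),\theta_j)\le h_{j+1}(b)\le gd_t(b). \tag{4}$$

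For $j=L$, this holds because the border of $W_L$ lies outside the terrain. Let $j<L$ and $t'=t_{j+1}$. We have $\theta_j\le\theta_{j+1}$, so the induction hypothesis gives

$$\min(gd_{t'}(b),\theta_j)\le h_{j+1}(b)\le gd_{t'}(b)\le gd_t(b).$$

This proves (4) if $gd_{t'}(b)=gd_t(b)$. Otherwise, $t'<t$ and $b$ is not the goal, so $d(b,a_t)\ge\rho_j$. For the time $u$ from Lemma 1, we have $d(b,a_u)\ge\rho_j-(t-u)$. Using (3) and $\rho_j\ge 8$, we obtain

$$gd_{t'}(b)\ \ge\ G_{t'}+\rho_j-(t-t')-2\ \ge\ G_{t'}+\rho_j/2\ =\ B_{j+1}\ \ge\ \theta_j .$$

Thus $h_{j+1}(b)\ge\theta_j$, and (4) holds in this case as well.

By (4), every term in (2) is at least $\min(gd_t(s),\theta_j)$. If $gd_t(s)$ is finite, then a shortest path from $s$ to the goal stays in $W_j$ until it first meets an exit. The term for that exit is at most $gd_t(s)$. □

**Theorem 2** *NLSS is a freespace agent. Step 4 records the correct value of $G_t$, and the neighbors that it can choose are exactly those with $gd_t(v)=G_t-1$.*

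*Proof* We use induction on $t$, so the bounds used in Step 3 are correct. The loop ends because $k$ increases. When it ends, the levels $i>k$ are exactly those with $t_i<t$. Hence $\theta_0=\min_{i>k}B_i$.

If $k=L$, then $\theta_0=\infty$. Otherwise, Step 3 guarantees $h_0(a_t)<\theta_0$. In both cases, Lemma 3 gives $h_0(a_t)=G_t<\theta_0$. Lemma 3 also shows that $h_0(v)$ and $gd_t(v)$ are equal whenever either one is less than $\theta_0$. This proves the claim for the neighbors, all of which belong to $D_0$. □

To evaluate (2) on large windows, we use the following known result [6,10]; see also [3, Section 2 and Theorem 4].

**Dense distance graphs** *A planar graph with nonnegative edge costs, $O(r^2)$ vertices and $O(r)$ designated vertices on its outer face can be preprocessed in $O(r^2\log r)$ time. Consider any union of preprocessed graphs that share only designated vertices, with $M$ designated vertices in total, counted with multiplicity. Given initial labels on these vertices, Dijkstra's algorithm can compute their final labels in $O(M\log M\log r)$ time.*

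We apply this result to the blocks, with the portals as designated vertices. Edges incident to cells known to be blocked receive a sufficiently large finite cost, which represents infinity.

**Theorem 3** *On an $N\times N$ grid, NLSS can be implemented to run in total time $O(n\log n+T\,n^{1/4}\log^2 n)$, and thus in total time $O(n^{5/4}\log^3n)$.*

*Proof* We first count the passes. Let $\tau_t=2t+G_t$. By (1), for $t'\le t$,

$$\tau_t-\tau_{t'}\ \ge\ \max(t-t',\ G_t-G_{t'}).$$

Also, $\tau_T-\tau_0\le2T$.

Consider a pass with top $k\ge1$ at a time $t>0$, and let $t'$ be the value of $t_k$ just before it. If Step 1 caused the pass, then $t-t'>\rho_k/16$. If Step 3 caused it, then Lemma 3 gives $G_t\ge h_0(a_t)\ge G_{t'}+\rho_k/8$. In both cases, $\tau_t-\tau_{t'}\ge\rho_k/16$.

The intervals $(t',t]$ of different passes with top $k$ are disjoint. Hence there are at most $32T/\rho_k$ such passes after time $0$. This bound also holds for $k=0$, since there is at most one such pass per action.

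If $\rho_j\le r$, then Dijkstra's algorithm evaluates (2) in $O(\rho_j^2\log n)$ time. Otherwise, $W_j$ consists of $O(\rho_j^2/r^2)$ blocks, and the result on dense distance graphs evaluates (2) in $O((\rho_j^2/r)\log^2n)$ time. These costs are geometric in $j$ within each range. Thus all passes after time $0$ take time

$$O\Bigg(\sum_{\rho_k\le r}\frac T{\rho_k}\,\rho_k^2\log n+\sum_{\rho_k>r}\frac T{\rho_k}\Big(r^2\log n+\frac{\rho_k^2}{r}\log^2n\Big)\Bigg)=O\Big(Tr\log n+\frac{TN}{r}\log^2n\Big).$$

The tests in Steps 1 and 3 take $O(\log^2n)$ time per action.

It remains to maintain the blocks. All windows lie in a square of side $O(N)$. Preprocessing its blocks and performing the pass at time $0$ take $O(n\log n)$ time.

Before every later pass whose top $k$ has $\rho_k>r$, we preprocess again the blocks that have changed since they were last preprocessed. There are $O(T/r)$ such passes. Cut the trajectory at these passes and also after every $r$ actions. This yields $O(1+T/r)$ pieces, and the observations along each piece change $O(1)$ blocks. The additional time is therefore $O((1+T/r)\,r^2\log n)$.

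Substituting $r=\Theta(\sqrt N)$ proves the first bound, and $T=O(n\log n)$ gives the second. □

## 5 Worst-case comparison of LSS-LRTA* and D* Lite

We now prove lower bounds with two kinds of grids. Both bounds hold for all consistent h-values and all ways of breaking ties. We write $(x,y)\to(x',y')$ for a straight corridor.

Both proofs use the fact that a visited cell has the same neighbors in $\Gamma_t$ as in the actual terrain. In particular, a shortest presumed unblocked path never enters a dead end whose cells have all been visited.

### 5.1 Combs

**Theorem 4** *For every $m\ge1$, there is an acyclic maze on a grid of side $N=10m+8$ on which D\* Lite executes $\Theta(m^2)$ actions and performs at least $m^3$ expansions.*

Thus the bound of $O(\sqrt n)$ expansions per action in Corollary 1 is tight. The maze repeatedly lengthens the paths of a large unexplored region and then lures the agent into a dead end, which forces D* Lite to update the region (Fig. 2).

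```
G............
############.
...#...#...#.
.#.#.#.#.#.#.
.#.#.#.#.#.#.
.#.#.#.#.#.#.
.###.###.###.
S............
#############
AAA##########
```

**Fig. 2** A comb, not to scale [S = start; G = goal; # = blocked cell; A = blocked cell that is never observed]

*Proof* Let $\ell=9m+4$. The grid consists of the cells with $0\le x<N$ and $-m-1\le y\le\ell+2$. The unblocked cells form the spine

$$(0,0)\to(8m,0)\to(8m,\ell+2)\to(0,\ell+2),$$

which leads from the start to the goal, and the teeth

$$b_i=(4i,0)\to(4i,\ell)\to(4i+2,\ell)\to(4i+2,2)=e_i\qquad(0\le i<2m).$$

Each tooth has length $2\ell$.

We first show that the agent walks each tooth to its end, in order. Suppose that it arrives at $b_i$ having visited all earlier teeth. The cells behind it form a visited dead end.

At $b_i$ and on the way up, until it reaches $(4i,\ell)$, the path straight up to row $\ell+2$ and then left is presumed unblocked. Its length is the Manhattan distance to the goal. Every other available move increases the Manhattan distance, so the agent moves up.

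From $(4i,\ell)$ on, and before it reaches $e_i$, the agent can move to the next cell of the tooth, right to column $4i+4$, up to row $\ell+2$ and left to the goal. This path is presumed unblocked and has length at most $\ell+4i+8$. Turning back means returning to $b_i$ and costs at least $2\ell+4i+2$, which is larger.

The agent therefore reaches $e_i$, at some time $u_i$. Its return to $b_i$ and its subsequent moves along the spine are forced until it reaches the next tooth or the goal. Hence $T=8m\ell+16m+\ell+2=\Theta(m^2)$.

At time $u_i$, the agent discovers the dead end, so D* Lite searches. Every path to the goal returns to $b_i$, so

$$G_{u_i}\ge 3\ell+4i+2.$$

Let $A$ consist of the $m^2$ cells $(x,y)$ with $0\le x<m$ and $-m-1\le y\le-2$. Fix $s=(x,y)\in A$ and $m\le i<2m$.

At time $u_i$, the visited cells are attached to the rest of $\Gamma_{u_i}$ by a single edge, from $b_i$ to $(4i+1,0)$. A shortest path from $s$ to the goal therefore avoids them. All cells of row $2$ up to column $4i+3$ are visited or known to be blocked, so the path must reach column $4i+4$. Conversely, the path that goes right to this column, up to row $\ell+2$ and left is presumed unblocked. Thus

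$$gd_{u_i}(s)=\ell+8i+10-x-y.$$

Since $h(e_i,s)\le 4i+4-x-y$ and $8i+12-2x-2y\le18m+6<2\ell$, we obtain

$$gd_{u_i}(s)+h(e_i,s)\le \ell+12i+14-2x-2y<3\ell+4i+2\le G_{u_i}.$$

By Lemma 2, $g(s)=gd_{u_i}(s)$ after the search. These are $m$ different finite values for $m\le i<2m$. Every cell of $A$ is therefore expanded at least $m$ times. □

### 5.2 Spirals

**Theorem 5** *For every even $m\ge4$, there is a grid of side $N=8m+5$ on which repeated A\* (forward or backward) and LSS-LRTA\* with infinite lookahead execute $\Theta(n)$ actions and perform $\Omega(n^2)$ expansions.*

These methods search at most once per action, and each A* search expands at most $n$ states. Their worst-case effort per action is therefore $\Theta(n)$. By Corollary 1, D* Lite performs only $O(n^{3/2})$ expansions on the same grid. Theorem 5 does not cover versions of A* that stop when they meet a path from an earlier search, such as Tree Adaptive A* [9].

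*Proof* The grid is $[-4m-2,4m+2]^2$. The corridor $C$ starts at the start cell $(-4m,-4m)$ and traverses rings $j=m,\dots,1$, where ring $j$ is

$$(-4j,-4j)\to(-4j,4j)\to(4j,4j)\to(4j,-4j)\to(4-4j,-4j)\to(4-4j,4-4j).$$

It ends at $(0,0)$. A cell is blocked exactly if it is adjacent to $C$, does not belong to $C$, and is not $(0,1)$.

The goal is $(2-4m,-4m-2)$. It can be reached from the end of $C$ by following the middle of the channel between the rings:

$$(0,0)\to(0,2)\to(-2,2)\to(-2,-6)\to(6,-6)\to(6,6)\to(-6,6)\to\cdots.$$

The start is a dead end, so the agent walks all of $C$. It has then observed all blocked cells and follows a shortest path to the goal. Thus $T=\Theta(n)$.

For $1\le j<m$ and $|x|<4j$, call $(x,4j+2)$ a *gate*. We claim that, once the agent has visited $(x,4j)$ and until it reaches the end of $C$, every shortest presumed unblocked path from the agent passes through this gate.

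To see this, follow $C$ from $(x,4j+4)$ to $(x,4j)$ and close the curve with the vertical segment between these cells. The rest of $C$ lies inside this simple closed curve, and the goal lies outside. The path first moves to the next cell of $C$ and then avoids all visited cells. It must meet the curve. The only unvisited cells on the curve are the gate and the two cells $(x,4j+1)$ and $(x,4j+3)$, which are known to be blocked. This proves the claim.

Now let $a_t=(x,4j)$ with $j\le m/2$ and $2-4j\le x\le4j-1$. There are $\Omega(m^2)$ such times. Every shortest presumed unblocked path contains all gates of the rings $m/2+1,\dots,m-1$, so $G_t=\Omega(m^2)$.

It also contains the gate $c=(x-1,4j+2)$, and its first move is to $(x+1,4j)$. Hence $G_t\ge5+gd_t(c)$. At time $t-1$, the cell $(x,4j+1)$ had not been observed, so $G_{t-1}\le4+gd_{t-1}(c)$. It follows that $G_t>G_{t-1}$.

The current path of the agent is therefore blocked at time $t$, and the agent searches. A* expands all but possibly one of the states on the path that it returns, and thus at least $G_t$ states. The total number of expansions is $\Omega(m^4)=\Omega(n^2)$. □

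## 6 Conclusions

In this article, we studied the amortized search effort of agents that follow shortest presumed unblocked paths. Table 1 summarizes the results. D* Lite is provably more efficient in the worst case than LSS-LRTA* with infinite lookahead, which supports the recommendation of Koenig and Sun to prefer D* Lite when large lookaheads are needed. The learning step of LSS-LRTA* nevertheless yields an asymptotically faster method when it is applied to nested local search spaces and accelerated with dense distance graphs.

**Table 1** Worst-case search effort on square grids with $n$ cells

| Method | Per action | Total |
|---|---|---|
| Repeated A*, LSS-LRTA* with infinite lookahead (expansions) | $\Theta(n)$ | $\Omega(n^2)$ |
| D* Lite (expansions) | $\Theta(\sqrt n)$ | $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ |
| NLSS (time) | $O(n^{1/4}\log^2n)$ after $O(n\log n)$ setup | $O(n^{5/4}\log^3n)$ |

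All upper bounds are amortized and do not impose a hard limit on individual searches. They rely on undirected actions with unit costs and on obstacles being discovered next to the agent. We have not evaluated NLSS experimentally and do not claim that its exponent is optimal. It is future work to determine the best possible exponent on grids with impassable obstacles, and whether it can be attained with a hard time limit for every action.
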